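# The number of solutions of the solve-the-equation plug-in bandwidth equation

Claude

*Autonomous unpublished manuscript*

The solve-the-equation plug-in method selects the bandwidth of a univariate kernel density estimate by solving a non-linear equation, and the solution need not be unique. In this paper we determine how many solutions there can be. We treat the two stage Sheather–Jones rule with the Gaussian kernel and the sample standard deviation, for large sample size $N$. The maximum number of solutions over all data sets has exact order $\rho=N^{44/189}$. If we count only sign changes at which the relative residual reaches a small tolerance $\epsilon$, the exact order is $\min(d,\rho)\log(2+\rho/d)$, where $d=\log(1/\epsilon)$. For i.i.d. samples the largest expected number of solutions, over all distributions, has exact order $\log^2N$. The distributions attaining this order depend on $N$.

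## 1. INTRODUCTION

The method of [Sheather and Jones 1991] is among the most widely recommended bandwidth selectors for kernel density estimation [Jones et al. 1996]. It defines the bandwidth as a solution of an equation $h=\Psi(h)$, where $\Psi$ involves an estimated *density derivative functional*. [Raykar and Duraiswami 2005] gave an $\epsilon$-exact algorithm which evaluates this functional in linear time, and left the equation to a numerical routine such as Newton–Raphson. How many solutions might such a routine meet, and how many of them can be seen at accuracy $\epsilon$?

In this paper we answer both questions up to constant factors. The equation compares the power spectrum of the data with a multiple of $\omega^2$, and many solutions force the two to agree over a wide band of frequencies. The spectrum of a positive measure cannot grow like $\omega^2$ over an arbitrarily wide band. This gives the upper bounds. For the lower bounds we construct data which use the whole admissible band.

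The rest of the paper is organized as follows. In § 2 we describe the equation, review earlier work, and state the results. § 3 rewrites the equation in the frequency domain. The upper bounds are proved in § 4 and the lower bounds in § 5. Random samples are treated in § 6, and § 7 concludes. Two calculations are deferred to the appendices.

## 2. SOLVE-THE-EQUATION PLUG-IN METHOD

### 2.1 The equation

We use the version in § 5.2 of [Raykar and Duraiswami 2005]. Let $x_1,\dots,x_N$ be real numbers, not all equal, with sample standard deviation $\widehat\sigma$. Let $K$ be the standard Gaussian density, and put

$$\widehat\Phi_r(g)=\frac{1}{N(N-1)g^{r+1}}\sum_{i,j=1}^N K^{(r)}\Big(\frac{x_i-x_j}{g}\Big).$$

The normal scale rule gives the pilot bandwidths

$$g_1=\Big(\frac{32}{5\sqrt2}\Big)^{1/7}\widehat\sigma N^{-1/7},\qquad g_2=\Big(\frac{64}{7\sqrt2}\Big)^{1/9}\widehat\sigma N^{-1/9}.$$

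The equation is

$$h=\Psi(h):=\big[2\sqrt\pi N\,\widehat\Phi_4(\gamma(h))\big]^{-1/5},\qquad \gamma(h)=\Big[\frac{-6\sqrt2\,\widehat\Phi_4(g_1)}{\widehat\Phi_6(g_2)}\Big]^{1/7}h^{5/7}.\tag{1}$$

Let $Z$ be the number of distinct solutions $h>0$. We set $Z=0$ if all the points coincide.

Let $Z_\epsilon$ be the largest $m$ for which there are $h_0<\dots<h_m$ at which the *relative residual* $h/\Psi(h)-1$ alternates in sign and has absolute value at least $\epsilon$ (and $Z_\epsilon=0$ if there is no such $m$). These sign changes survive any error smaller than $\epsilon$ in the residual.[^1] Clearly $Z_\epsilon\le Z$.

[^1]: The tolerance in [Raykar and Duraiswami 2005] bounds the error of a kernel sum relative to the total source weight. Ours refers to the residual of Eq. 1.

### 2.2 Brief review of earlier work

It has long been recognized that plug-in equations may have several solutions. [Park and Marron 1990] take the largest, and the SAS procedure KDE brackets the largest one that it finds on a logarithmic grid [SAS]. [Loader 1999] studies the sensitivity of Eq. 1 to the pilot relation.

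We know of no earlier study of the size of $Z$. In the variable $\gamma^{-2}$, Eq. 1 is the vanishing of an exponential polynomial, so the classical zero count [Pólya and Szegő 1976] gives $Z\le3\binom N2+1$.

The closest counting results concern other objects. These are local minima of cross-validation [Hall and Marron 1991], modes of Gaussian density estimates [Geshkovski et al. 2024], and modes of Gaussian convolutions [Polyanskiy and Wu 2020]. The last paper also uses a sinusoidally modulated density for its lower bound. Power laws for real zeros under a size constraint appear in [Borwein et al. 1999].

### 2.3 Main results

Throughout, $N$ is sufficiently large, and $c,C$ are positive constants which may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. The constants in the next three theorems are absolute. Put

$$\rho=N^{44/189}.$$

**Theorem 2.1.** *The maximum of $Z$ over all data sets of $N$ points is $\asymp\rho$.*

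**Theorem 2.2.** *There is an $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $d=\log(1/\epsilon)$, the maximum of $Z_\epsilon$ over all data sets of $N$ points is*

$$\asymp\min(d,\rho)\,\log(2+\rho/d).$$

**Theorem 2.3.** *For i.i.d. samples of size $N$, the supremum of $E[Z]$ over all distributions on $\mathbf R$ is $\asymp\log^2N$. Moreover there are smooth densities on $[-1,1]$, depending on $N$, for which $Z\ge c\log^2N$ with probability tending to one.*

## 3. SPECTRAL FORM OF THE EQUATION

Define the *power spectrum* $S$ and the integrals $J_r$ by

$$S(\omega)=\Big|\sum_{j=1}^Ne^{i\omega x_j}\Big|^2,\qquad J_r(t)=\int_{\mathbf R}\omega^rS(\omega)e^{-t\omega^2}d\omega .$$

For even $r$, Fourier inversion gives $\widehat\Phi_r(g)=(-1)^{r/2}J_r(g^2/2)/(2\pi N(N-1))$. The map $h\mapsto t=\gamma(h)^2/2$ is an increasing bijection of $(0,\infty)$. Substituting in Eq. 1 we have

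$$\Big(\frac h{\Psi(h)}\Big)^5=R(t):=\frac{J_4(t)}{T\,\Gamma(7/2)\,t^{-7/2}}=\frac{\int\omega^4S(\omega)e^{-t\omega^2}d\omega}{\int T\omega^6e^{-t\omega^2}d\omega},\tag{2}$$

where

$$T=\frac25(N-1)\frac{J_4(t_1)}{J_6(t_2)},\qquad t_1=g_1^2/2,\quad t_2=g_2^2/2 .$$

We call $t$ a *root* if $R(t)=1$. Note that $|R^{1/5}-1|\le|R-1|$, and that $|R^{1/5}-1|\ge|R-1|/10$ when $R\le2$.

Rescaling the data by $a$ multiplies $T$ and the roots by $a^2$. So in § 3 and § 4 we assume $\widehat\sigma=1$.

### 3.1 Consequences of positivity

Put $W(\Omega)=\int_{-\Omega}^\Omega S\,d\omega$ and $V(\Omega)=\int_{-\Omega}^\Omega\omega^4S\,d\omega$, and write $\operatorname{sinc}u=\sin u/u$. In the following lemma, (a) is Wiener's majorant argument (see [Montgomery 1994]) and (b) is the usual proof of Nash's inequality.

**Lemma 3.1.** *Let $\Omega>0$ and $A\ge1$.*

(a) $W(A\Omega)\le6A\,W(\Omega)$.

(b) $W(\Omega)\le CN^{8/5}V(\Omega)^{1/5}$.

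(c) *If an interval of length $1/\Omega$ contains at least $N/7$ points, then $V(\Omega)\ge cN^2\Omega^5$.*

*Proof.* Let $\Lambda(\omega)=(1-|\omega|/\Omega)_+$. For every real $a$,

$$\int\Lambda(\omega-a)S(\omega)\,d\omega=\sum_{i,j}\cos(a(x_i-x_j))\,\Omega\operatorname{sinc}^2\frac{\Omega(x_i-x_j)}2\le\int\Lambda S\le W(\Omega).$$

So the integral of $S$ over any interval of length $\Omega$ is at most $2W(\Omega)$, which proves (a). For (b), minimize $W(\Omega)\le2aN^2+a^{-4}V(\Omega)$ over $a>0$. In case (c) the display with $a=0$ gives $W(\Omega)\ge cN^2\Omega$, and we apply (b). □

### 3.2 Location of the roots

Since $t_2\ge2t_1$, we have $\omega^2e^{-t_2\omega^2}\le Ct_2^{-1}e^{-t_1\omega^2}$. Hence $T\ge cNt_2\ge cN^{7/9}$, that is,

$$L:=N^2/T\le CN^{11/9}.\tag{3}$$

By Chebyshev's inequality an interval of length 4 contains at least $3N/4$ points. Lemma 3.1(c) then gives

$$V(\Omega)\ge cN^2\min(\Omega,1)^5.\tag{4}$$

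Using $S\le N^2$ and $J_4(t)\ge e^{-1}V(t^{-1/2})$ we obtain $cL\min(t,t^{7/2})\le R(t)\le CLt$. So a root exists, and every root satisfies

$$c/L\le t\le C\max(L^{-1},L^{-2/7}).\tag{5}$$

Call an interval $[\tau,5\tau/4]$ a *window*. By Eqs. 3 and 5, the roots are covered by $O(\log N)$ consecutive windows.

## 4. UPPER BOUNDS

Fix a window $[\tau,5\tau/4]$. For $\operatorname{Re}z>0$ put

$$F(z)=\frac{\tau^{7/2}J_4(\tau z)}{T\,\Gamma(7/2)}-z^{-7/2},\qquad\text{so that}\quad R(\tau z)=1+z^{7/2}F(z).$$

### 4.1 Many roots make the residual small

**Lemma 4.1.** *If $\tau z_0<\dots<\tau z_k$ are roots in the window and $\operatorname{Re}z\ge z_k$, then*

$$|F(z)|\le2(k+1)^3\prod_{j<k}|z-z_j|.$$

*Proof.* The function $F$ is the difference of two Laplace transforms of positive measures. Let $u$ be either of them. On $(0,\infty)$ the derivative $u^{(k)}$ has constant sign and decreasing modulus, and $|u^{(k)}(z)|\le|u^{(k)}(\operatorname{Re}z)|$.

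The Hermite–Genocchi formula writes a divided difference of order $k$ as an integral of $u^{(k)}$ over a simplex of volume $1/k!$. It therefore gives

$$|u[z_0,\dots,z_{k-1},z]|\le|u[z_0,\dots,z_k]|.$$

The right side is the same for both functions, because they agree at $z_0,\dots,z_k$. For $u=z^{-7/2}$ it is at most $|u^{(k)}(1)|/k!\le(k+1)^3$. Now use Newton's formula $F(z)=F[z_0,\dots,z_{k-1},z]\prod_{j<k}(z-z_j)$. □

In particular, if the window contains $n\ge1$ roots, then

$$|F(z)|\le2n^3(3/4)^{n-1}\le Ce^{-n/4}\qquad\text{for }|z-3/2|\le1/4.\tag{6}$$

### 4.2 A small residual controls the spectrum

The next lemma is an approximate form of the Chebyshev–Markov–Stieltjes moment argument. Below, $n_0$ is a large absolute constant.

**Lemma 4.2.** *Suppose the window contains $n\ge n_0$ roots. Put $k=\lfloor n/2000\rfloor$, $\Omega_-=(k\tau)^{-1/2}$ and $\Omega_+=(k/\tau)^{1/2}$. Then*

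$$V(\Omega)\le CT\Omega^7\quad(\Omega_-\le\Omega\le\Omega_+),\qquad V(\Omega_+)\ge cT\Omega_+^7 .$$

*Proof.* In the variable $\xi=\omega\sqrt\tau$, let $d\nu=T^{-1}\tau^{7/2}\omega^4S\,d\omega$ and $d\nu_0=\xi^6d\xi$. Then $\Gamma(7/2)F(z)=\int e^{-z\xi^2}d(\nu-\nu_0)$. We must show that $\nu[-a,a]\le Ca^7$ for $k^{-1/2}\le a\le k^{1/2}$, and that $\nu[-\sqrt k,\sqrt k]\ge ck^{7/2}$.

Write $x=3\xi^2/2$. Eq. 6 and Cauchy's estimates give $|\int x^je^{-x}d(\nu-\nu_0)|\le Cj!\,6^je^{-n/4}$ for all $j\ge0$. Hence for a power series $Q=\sum q_jx^j$ with $\|Q\|:=\sum|q_j|\,j!\,6^j<\infty$,

$$\Big|\int Qe^{-x}\,d(\nu-\nu_0)\Big|\le C\|Q\|e^{-n/4}.\tag{7}$$

Termwise integration is justified by the same moment bounds. We use three choices of $Q$.

(1) Let $k^{-1/2}\le a\le1$ and $Q=\operatorname{sinc}^8(\xi/a)\ge0$. Since $\operatorname{sinc}^8$ is the characteristic function of a law on $[-8,8]$, we have $|q_j|\le(64/a^2)^j/(2j)!$, and so $\|Q\|\le e^{384k}$. Also $Qe^{-x}\ge c$ on $[-a,a]$, and $\int Qe^{-x}d\nu_0\le Ca^7$. Thus $\nu[-a,a]\le Ca^7+Ce^{-n/20}\le Ca^7$.

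(2) Let $1\le a\le\sqrt k$, $l=\lceil3a^2/2\rceil\le2k$ and $Q_l=\sum_{j\le l}x^j/j!$. Then $\|Q_l\|\le6^{l+1}$. The function $Q_le^{-x}$ is a Poisson probability, and it is at least $1/2$ for $x\le l$. Moreover

$$\int Q_le^{-x}d\nu_0=(2/3)^{7/2}\sum_{j\le l}\frac{\Gamma(j+7/2)}{j!}\asymp l^{7/2}.$$

Again Eq. 7 gives $\nu[-a,a]\le Ca^7$.

(3) Let $l=\lfloor k/2\rfloor$ and $Q=(1-2x/(3k))Q_l$. Then $\|Q\|\le C6^l$, and $Qe^{-x}$ is at most the indicator of $|\xi|\le\sqrt k$. In $\int Qe^{-x}d\nu_0$ the $j$th term of the last sum is multiplied by $1-(2j+7)/(3k)\ge1/2$. Hence $\nu[-\sqrt k,\sqrt k]\ge ck^{7/2}$. □

### 4.3 Number of roots in a window

**Proposition 4.1.** *Suppose the window contains $n\ge n_0$ roots, and let $k=\lfloor n/2000\rfloor$. Then no interval of length $\sqrt{k\tau}$ contains $N/7$ or more points. Moreover, with $\tau_*=L^{-10/21}$,*

$$n\le CL^{4/21}\min\{\tau_*/\tau,\ (\tau/\tau_*)^{4/11}\}.\tag{8}$$

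*Proof.* Lemma 4.2 and $S\le N^2$ give $T\Omega_+^2\le CN^2$. Since $\Omega_+/\Omega_-=k$,

$$V(\Omega_-)\le CT\Omega_-^7\le CN^2\Omega_-^5k^{-2}.$$

For large $n_0$, Lemma 3.1(c) now proves the first claim. In particular $\Omega_->1/4$, so Eq. 4 gives $cN^2\le T\Omega_-^7$. This says $k\le CL^{-2/7}/\tau$, which is the first bound in Eq. 8.

For $\Omega_-\le a\le\Omega_+$, the integral of $S$ over $a/2<|\omega|\le a$ is at most $16a^{-4}V(a)\le CTa^3$. Summing over dyadic $a$ gives $W(\Omega)\le W(\Omega_-)+CT\Omega^3$ for $\Omega_-\le\Omega\le\Omega_+$. So for $1\le A\le k$, by Lemmas 4.2 and 3.1(a),

$$cT\Omega_+^3\le W(\Omega_+)\le6A\,W(\Omega_+/A)\le6A\,W(\Omega_-)+CA^{-2}T\Omega_+^3 .$$

Fix $A$ so large that the last term is absorbed on the left, and take $n_0\ge2000(A+1)$. Lemma 3.1(b) then gives

$$T\Omega_+^3\le CW(\Omega_-)\le CN^{8/5}(T\Omega_-^7)^{1/5}.$$

This says $k^{11/5}\le C(\tau L)^{4/5}$, which is the second bound in Eq. 8. □

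### 4.4 Summing over the windows

By Eq. 3, $L^{4/21}\le C\rho$. The right side of Eq. 8 decays geometrically as we move from $\tau_*$ through consecutive windows in either direction. Hence

$$Z\le C\log N+C\rho\le C\rho .$$

This is the upper bound in Theorem 2.1.

Now take alternation points as in the definition of $Z_\epsilon$. All but the first and last lie between two roots, and hence in our $O(\log N)$ windows. Suppose $m\ge2$ of them lie in one window. The last of these has at least $m-1$ roots to its left in that window. Lemma 4.1 gives $\epsilon\le Cm^34^{-m}$, so $m\le Cd$. Combining this with Eq. 8,

$$Z_\epsilon\le C\log N+C\sum_{j\ge0}\min(d,\rho e^{-cj})\le C\min(d,\rho)\log(2+\rho/d).$$

To absorb the term $\log N$, consider the cases $d\le\sqrt\rho$ and $d>\sqrt\rho$ separately. This is the upper bound in Theorem 2.2.

## 5. DATA WITH MANY SOLUTIONS

We construct data whose spectrum, averaged locally, is close to $T\omega^2$ between the frequencies $N^{11/63}$ and $N^{11/27}$. The ratio of these frequencies is $\rho$. Such suppression of low frequencies is known in physics as *hyperuniformity* [Torquato and Stillinger 2003].

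**Proposition 5.1.** *There are positive constants $B,b,\theta_0,c_0,C_0$ with the following property. Put $\Delta=BN^{11/63}$ and $M=\lfloor b\rho\rfloor$. For all large $N$ and every $s\ge1$ there is a smooth density $q$ on $[-1,1]$ whose quantiles of orders $(j-\frac12)/N$, taken as data, satisfy*

$$\big|R(t)-1-\eta\cos(s\log t-\vartheta)\big|\le N^{C_0}e^{-c_0\ell}\tag{9}$$

*whenever $1\le\ell\le M$ and $\ell/M^2\le t\Delta^2\le1/\ell$. Here $\eta$ and $\vartheta$ depend only on $s$, and $\theta_0e^{-2s}\le\eta\le1/2$.*

The proof occupies § 5.1 to § 5.3. The constants are chosen in this order: first $c_1,C_1$ below, then $B$ large and $\theta_0\le1/2$ small, and finally $b$ small. All estimates are uniform in $s$.

### 5.1 A family of densities

Fix a $C^\infty$ density $f$ which is positive on $(-1,1)$ and zero elsewhere. Write $\widehat f(\omega)=\int f(x)e^{i\omega x}dx$ and $\beta=\int|\widehat f|^2$. Put $\Omega_0=N^{1/9}$ and $\omega_k=(k-\frac12)\Delta$ for $k\in\mathbf Z$. The target for $\omega^4S/T$ is

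$$m(\omega)=\omega^6\big(1+\theta\cos(2s\log|\omega|)\big),\qquad\theta=\theta_0/s .$$

Let $\mu_k=\Delta\,m(\omega_k)$, so that $\mu_k\asymp\Delta^7k^6$ for $k\ge1$. The parameters $(U,v_1,\dots,v_M)$ range over the box

$$c_1N^{7/9}\le U\le C_1N^{7/9},\qquad|v_k|\le\tfrac12k^{-1/2}.\tag{10}$$

Define amplitudes $a_k>0$ by

$$\tfrac14\beta N^2a_k^2\omega_k^4=U\mu_k(1+v_k).$$

Let $\varsigma_k=\pm1$ be the Rudin–Shapiro signs. They satisfy $|\sum_{k=1}^n\varsigma_ke^{ikx}|\le5\sqrt n$ for all $n$ and $x$ [Rudin 1959]. Put

$$w(x)=\Omega_0^{-2}\cos\Omega_0x+\sum_{k=1}^M\varsigma_ka_k\cos\omega_kx,\qquad q=\frac{f\,(1+w)}{\int f\,(1+w)}.$$

We check that $|w|\le1/2$. With $\lambda=2\sqrt{U\Delta/\beta}/N$ we have

$$a_k=\lambda\,\omega_k\sqrt{1+\theta\cos(2s\log\omega_k)}\,\sqrt{1+v_k}.$$

The function $\omega\sqrt{1+\theta\cos(2s\log\omega)}$ is $C$-Lipschitz, because $\theta s\le1/2$. When $v=0$, summation by parts therefore bounds the sum in $w$ by $C\lambda\Delta M^{3/2}$. The factors $\sqrt{1+v_k}$ change the sum by at most $C\lambda\Delta\sum_{k\le M}k^{1/2}\le C\lambda\Delta M^{3/2}$. Finally

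$$(\lambda\Delta M^{3/2})^2\le CU\Delta^3M^3/N^2\le CC_1(Bb)^3,$$

since $\frac79+\frac{11}{21}+\frac{44}{63}=2$. So $|w|\le1/2$ when $b$ is small.

Let $x_j$ be the quantile of $q$ of order $(j-\frac12)/N$. These points are distinct and depend continuously on the parameters. Their counting function differs from $N\int_{-\infty}^xq$ by at most $1/2$, and only on $[-1,1]$. Integration by parts gives

$$\big|\sqrt{S(\omega)}-N|\widehat q(\omega)|\big|\le|\omega|.\tag{11}$$

The frequencies $0,\pm\Omega_0,\pm\omega_1,\dots,\pm\omega_M$ are at least $N^{1/9}$ apart and at most $N$ in size, and $\widehat f$ is a Schwartz function. So $\int fw$ and the cross terms in $|\widehat q|^2$ are smaller than any power of $1/N$. Writing $a_{1-k}=a_k$ and $v_{1-k}=v_k$, we get

$$N^2|\widehat q(\omega)|^2=S_0(\omega)+S_1(\omega)+O\big(N^{-100}(1+|\omega|)^{-100}\big),\tag{12}$$

where

$$S_0=N^2\Big[|\widehat f(\omega)|^2+\frac1{4\Omega_0^4}\sum_\pm|\widehat f(\omega\pm\Omega_0)|^2\Big],\qquad S_1=\frac{N^2}4\sum_{j=1-M}^Ma_j^2|\widehat f(\omega-\omega_j)|^2 .$$

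### 5.2 The pilot estimates

We claim that

$$J_4(t)\asymp N^2\ \text{ if }t\asymp N^{-2/7},\qquad J_6(t)\asymp N^{20/9}\ \text{ if }t\asymp N^{-2/9}.\tag{13}$$

The constants depend only on $f$ and on the constants in the ranges of $t$.

The upper bounds hold for $S_0$ because $\int\omega^4S_0\le CN^2$ and $\int\omega^6S_0\le CN^2\Omega_0^2$. The lower bounds for $S_0$ come from the peak at $0$ in the first case, and from the peaks at $\pm\Omega_0$ in the second.

The contribution of $S_1$ is negligible. Indeed $S_1$ is negligible for $|\omega|\le\Delta/4$, and the Gaussian factor is negligible elsewhere because $t\Delta^2\ge cN^{4/63}$. The error in Eq. 11 contributes $\int\omega^{r+2}e^{-t\omega^2}d\omega=O(N)$ in both cases, $r=4$ and $r=6$. The triangle inequality in $L^2(\omega^re^{-t\omega^2}d\omega)$ now proves Eq. 13.

Since $q\le3\max f$ and the data lie in $[-1,1]$, we have $\widehat\sigma\asymp1$. Hence $T\asymp N^{7/9}$, with constants depending only on $f$. We choose $c_1,C_1$ so that $T$ always lies in the range of $U$ in Eq. 10.

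### 5.3 Matching the spectrum

Fix a smooth even function $\chi$, supported in $[-\frac34,\frac34]$ and equal to 1 on $[-\frac14,\frac14]$, with $\sum_{j\in\mathbf Z}\chi(y+j)=1$. Put $\psi(u)=\int\chi(y)e^{2\pi iuy}dy$. This is a real even Schwartz function, and

$$\psi(j)=\delta_{j0}\ \ (j\in\mathbf Z),\qquad\int\psi=1,\qquad\int u^j\psi(u)\,du=0\ \ (j\ge1).$$

Let $\psi_k(\omega)=\psi((\omega-\omega_k)/\Delta)$, and define the local averages

$$A_k=\int\omega^4S\,\psi_k\,d\omega,\qquad P_k=\int m\,\psi_k\,d\omega .$$

Throughout the box, and for $1\le k\le M$, they satisfy (see § 8 for the derivation)

$$\Big|\frac{A_k}{U\mu_k}-1-v_k\Big|\le\frac1{4\sqrt k},\qquad\Big|\frac{P_k}{\mu_k}-1\Big|\le\frac1{4\sqrt k}.\tag{14}$$

Consider the continuous map

$$(U,v)\mapsto(T,v'),\qquad v_k'=v_k-\frac{A_k-UP_k}{U\mu_k}.$$

By § 5.2 and Eq. 14 it sends the box into itself. By Brouwer's theorem it has a fixed point, and we take the corresponding density and data. At the fixed point $U=T$ and $A_k=TP_k$ for $1\le k\le M$. By evenness,

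$$\int(\omega^4S-Tm)\,\psi_k\,d\omega=0\qquad(1-M\le k\le M).\tag{15}$$

For $t$ and $\ell$ as in the proposition we have the sampling formula (see § 9 for the derivation)

$$\Big|e^{-t\omega^2}-\sum_{k=1-M}^Me^{-t\omega_k^2}\psi_k(\omega)\Big|\le N^Ce^{-c\ell}(1+|\omega|)^{-8}.\tag{16}$$

Since $|\omega^4S-Tm|\le CN^2(1+|\omega|)^6$, Eqs. 15 and 16 give

$$J_4(t)=T\int m\,e^{-t\omega^2}d\omega+O(N^Ce^{-c\ell}).$$

The integral equals $\Gamma(7/2)t^{-7/2}+\theta\operatorname{Re}[\Gamma(7/2+is)t^{-7/2-is}]$. Dividing by $T\Gamma(7/2)t^{-7/2}\ge1$ proves Eq. 9, with

$$\eta=\theta\,|\Gamma(7/2+is)|/\Gamma(7/2)\le1/2 .$$

Finally $|\Gamma(1/2+is)|^2=\pi/\cosh\pi s$ and the recurrence for $\Gamma$ give $\eta\ge\theta_0s^{-1}e^{-\pi s/2}\ge\theta_0e^{-2s}$. This proves Proposition 5.1. □

### 5.4 Choosing the parameters

Take

$$s=\min(d/3,\ c_2\rho),\qquad\ell=\max(4s/c_0,\ \sqrt\rho),$$

with $c_2>0$ so small that $\ell\le M/10$. For small $\epsilon_0$ we have $s\ge3$. The error in Eq. 9 is at most $N^{C_0}e^{-c_0\sqrt\rho/2}e^{-2s}\le\eta/2$.

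The admissible range of $\log t$ has length $2\log(M/\ell)\ge c\log(2+\rho/d)$. So the cosine takes the values $\pm1$ alternately at $\lfloor(2s/\pi)\log(M/\ell)\rfloor\ge4$ points. At these points the relative residual alternates in sign. Its absolute value is at least

$$\eta/20\ge\theta_0\epsilon^{2/3}/20\ge\epsilon,$$

provided $\epsilon_0$ is small. Hence $Z_\epsilon\ge c\min(d,\rho)\log(2+\rho/d)$, which completes the proof of Theorem 2.2. Taking $d=\rho$ completes the proof of Theorem 2.1. □

The extremal data have no ties, and the sign changes persist on an open set of data.

## 6. RANDOM SAMPLES

### 6.1 Upper bound for every distribution

We use Theorem 1.6 of [Meka et al. 2016] in degree two. Suppose a multilinear quadratic polynomial in independent uniform signs has $r\ge2$ quadratic terms, on disjoint pairs of variables, with coefficients of absolute value at least 1. Then it falls in any given interval of length 1 with probability at most $r^{-1/2}\exp(C(\log\log r)^2)$.

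Let $X=(x_1,\dots,x_N)$ be i.i.d. from any law. We work in the original units, with the windows $\tau=(5/4)^j$, $j\in\mathbf Z$. Let $E_\tau$ be the event that the points are not all equal and the window contains at least $20\log N$ roots. We will show, uniformly in the law, that

$$\Pr\Big[\bigcup_\tau E_\tau\Big]\le N^{-1/2+o(1)}.\tag{17}$$

Outside this union $Z\le C\log^2N$, and $Z\le C\rho$ always. Since $44/189<1/2$, Eq. 17 gives $E[Z]\le C\log^2N$.

*A quadratic form.* Put $t=3\tau/2$ and $\kappa(y)=\int\xi^4(\frac72-\xi^2)e^{-\xi^2}\cos(\xi y)\,d\xi$. Then

$$\Xi(X):=\sum_{i,j}\kappa\Big(\frac{x_i-x_j}{\sqrt t}\Big)=t^{5/2}\Big(\frac72J_4(t)-tJ_6(t)\Big)=T\,\Gamma(7/2)\,R'(t).$$

On $E_\tau$, Eqs. 3 and 5 give

$$\tau\ge cT/N^2\ge c\widehat\sigma^2N^{-11/9}.\tag{18}$$

Eq. 6 and Cauchy's estimate then give $|\Xi(X)|\le C(T/\tau)N^{-5}\le1/8$ on $E_\tau$.

The function $\kappa$ is even, continuous and vanishes at infinity, and $\kappa(0)=\Gamma(5/2)>1$. Fix $\delta,A>0$ so that $\kappa\ge1$ on $[-\delta,\delta]$ and $|\kappa|\le1/6$ outside $[-A,A]$.

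*Only $O(\log N)$ windows matter.* Call a length *light* if every closed interval of that length has probability at most $1/6$. Let $r_0<\infty$ be the supremum of the light lengths, or $0$ if there are none.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart 1990], except with probability $Ce^{-cN}$ the empirical and true masses of all intervals differ by at most $1/50$. Suppose that this holds and that $E_\tau$ occurs.

Since $1/7+1/50<1/6$, Proposition 4.1 shows that $\sqrt{k\tau}$ is light, with $k\ge c\log N$. Hence $2A\sqrt t$ is light and $\tau\le r_0^2$. By Chebyshev's inequality $4\widehat\sigma$ is not light, so $r_0\le4\widehat\sigma$. With Eq. 18 this gives

$$cr_0^2N^{-11/9}\le\tau\le r_0^2 .$$

So it suffices to bound $\Pr[E_\tau]$ for $O(\log N)$ non-random windows, for each of which $2A\sqrt t$ is light.

*One window.* Let $X'$ be an independent copy of $X$. Write $\kappa_t(y)=\kappa(y/\sqrt t)$ and

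$$c_{ij}=\kappa_t(x_i-x_j)-\kappa_t(x_i-x_j')-\kappa_t(x_i'-x_j)+\kappa_t(x_i'-x_j').$$

Let $G$ be the event that $|c_{ij}|\ge1/2$ for at least $N/10$ disjoint pairs $\{i,j\}$.

On $E_\tau$, Eq. 18 shows that at least $3N/4$ points of $X$ lie in $O(N^{11/18})$ cells of length $\delta\sqrt t$. So we can select from $X$ at least $N/3$ disjoint pairs with $\kappa_t(x_i-x_j)\ge1$. Condition on $X$. For each selected pair, with probability at least $1/2$ the other three arguments in $c_{ij}$ all exceed $A\sqrt t$ in absolute value, and then $c_{ij}\ge1/2$. These events are independent for different pairs. Hence $\Pr[E_\tau\setminus G]\le e^{-cN}$.

Now exchange $x_i$ and $x_i'$ according to independent uniform signs $\zeta_i$, and call the new first sample $X^\zeta$. This preserves the law of $(X,X')$ and every $|c_{ij}|$. Given $(X,X')$, the quantity $4\Xi(X^\zeta)$ is a multilinear quadratic polynomial in $\zeta$, and the coefficient of $\zeta_i\zeta_j$ is $2c_{ij}$. The cited theorem gives

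$$\Pr[E_\tau\cap G]\le\Pr\big[G,\ |\Xi(X^\zeta)|\le1/8\big]\le N^{-1/2+o(1)}.$$

This proves Eq. 17.

### 6.2 Lower bound

Apply Proposition 5.1 with $s=(\log N)/1000$ and $\ell=\sqrt\rho$. Then $\eta\ge\theta_0N^{-1/500}$, and the admissible $t$ satisfy $t\le CN^{-88/189}$. Let $X^*$ be the quantile data and let $X$ be an i.i.d. sample from $q$. Starred quantities refer to $X^*$.

Let $D$ be the difference of the two counting functions. It is supported in $[-1,1]$, and $E\|D\|_2^2\le CN$. So $\|D\|_2\le\sqrt N\log N$ with probability tending to one, and we assume this. Integration by parts and Plancherel's theorem give

$$\Big|\sqrt{J_r(t)}-\sqrt{J_r^*(t)}\Big|\le Ct^{-(r+2)/4}\|D\|_2 .\tag{19}$$

By Eq. 13, the relative errors in $J_4$ and $J_6$ at their pilot scales are $O(N^{-1/14}\log N)$ and $O(N^{-1/6}\log N)$.

Also $\widehat\sigma/\widehat\sigma^*=1+O(N^{-1/2}\log N)$. The resulting change in the pilot bandwidths changes $J_4^*$ and $J_6^*$ by relative amounts of the same order. Indeed, at these scales $|t\,\partial_tJ_r^*(t)|=tJ_{r+2}^*(t)\le J_r^*(t/2)\le CJ_r^*(t)$. Hence $T/T^*=1+O(N^{-1/14}\log N)$.

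For admissible $t$ we have $J_4^*(t)\asymp N^{7/9}t^{-7/2}$. So the relative error in $J_4(t)$ is

$$O(t^{1/4}N^{1/9}\log N)=O(N^{-1/189}\log N).$$

Thus $R-R^*=o(\eta)$ uniformly on the admissible range. The alternations of the cosine in Eq. 9 survive, and $Z\ge cs\log(M/\ell)\ge c\log^2N$. This completes the proof of Theorem 2.3. □

### 6.3 A fixed smooth density

For comparison we record that none of this appears in the classical asymptotic setting.

**Proposition 6.1.** *If the sample is i.i.d. from a fixed density $p$ with finite variance and $\int\omega^6|\widehat p|^2<\infty$, where $\widehat p$ is the Fourier transform, then $\Pr[Z=1]\to1$.*

*Proof.* The counting function differs from its mean by $O_P(\sqrt N)$ in $L^2$. As in Eq. 19, for $r=4,6$ and uniformly in $t$,

$$\sqrt{J_r(t)}=N\Big(\int\omega^r|\widehat p|^2e^{-t\omega^2}d\omega\Big)^{1/2}+O_P\big(\sqrt N\,t^{-(r+2)/4}\big).$$

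So $T/N$ converges in probability to a positive constant. By Eq. 5 all roots are $O_P(N^{-2/7})$. At a root, $1=\sqrt{R(t)}=O_P\big((Nt^{7/2})^{1/2}+t^{1/4}\big)$. Hence all roots have exact order $N^{-2/7}$ in probability.

At this scale $J_4$ has order $N^2$, while $tJ_6=o_P(N^2)$. So with probability tending to one $R'>0$ at every root, and there is exactly one root. □

## 7. CONCLUSIONS

We determined the order of the number of solutions of the Gaussian Sheather–Jones equation in the worst case, at a given accuracy, and for the worst sampling distribution. The exponent $44/189$ is the product of $11/9$, which comes from the normal scale pilot bandwidths (Eq. 3), and $4/21$, which comes from positivity of the empirical measure (Eq. 8).

At a fixed small tolerance, the worst case has order $\log N$ visible sign changes. At a tolerance $N^{-a}$, with $a>0$ fixed, it has order $\log^2N$. Seeing order $N^{44/189}$ of them requires order $N^{44/189}$ digits.

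The results are asymptotic. We have not optimized the constants, and we make no claim about how often multiple solutions occur at practical sample sizes. Other kernels and the multivariate equation are left for future work.

## 8. APPENDIX 1 : LOCAL AVERAGES OF THE SPECTRUM

We prove Eq. 14. Let $1\le k\le M$.

### 8.1 The target

The moment conditions on $\psi$ give $\int\omega^6\psi_k=\Delta\omega_k^6$. The function $m(\omega)-\omega^6$ has derivative at most $8\theta_0|\omega|^5$ in absolute value. The mean value theorem and the decay of $\psi$ give

$$|P_k-\mu_k|\le C\theta_0\Delta^7k^5\le C\theta_0\mu_k/k .$$

For small $\theta_0$ this proves the second inequality in Eq. 14.

### 8.2 The low frequencies

We have $U\mu_k\ge cc_1B^7N^2k^6$. Hence for large $B$,

$$\int\omega^4S_0|\psi_k|\le CN^2\le\frac{U\mu_k}{8\sqrt k}.$$

### 8.3 The peaks

The $j$th term of $S_1$ contributes to $\int\omega^4S_1\psi_k$ the amount

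$$\frac{U\mu_j(1+v_j)}\beta\int|\widehat f(\xi)|^2\Big(1+\frac\xi{\omega_j}\Big)^4\psi\Big(j-k+\frac\xi\Delta\Big)d\xi .$$

The product of the last two factors equals $\delta_{jk}$ at $\xi=0$. Since $|\omega_j|\ge\Delta/2$, its derivative is bounded by $C\Delta^{-1}(1+|\xi|)^{12}(1+|j-k|)^{-8}$. Also $\mu_j\le C\mu_k(1+|j-k|)^6$. Summing over $j$ gives

$$\int\omega^4S_1\psi_k=U\mu_k\big(1+v_k+O(\Delta^{-1})\big).$$

The same estimates give $\int\omega^4S_1|\psi_k|\le CU\mu_k$.

### 8.4 Discretization

By Eq. 11, $|S-N^2|\widehat q|^2|\le2N|\widehat q||\omega|+\omega^2$. We have $\int\omega^6|\psi_k|\le C\mu_k$. By Eq. 12, § 8.2 and § 8.3, we also have $\int\omega^4N^2|\widehat q|^2|\psi_k|\le CU\mu_k$. So by the Cauchy–Schwarz inequality, replacing $S$ by $N^2|\widehat q|^2$ changes $A_k$ by $O(\sqrt U\mu_k)$.

Altogether,

$$\Big|\frac{A_k}{U\mu_k}-1-v_k\Big|\le\frac1{8\sqrt k}+O(\Delta^{-1}+U^{-1/2}).$$

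The last term is $O(N^{-33/189})$, while $k^{-1/2}\ge M^{-1/2}\ge cN^{-22/189}$. This proves the first inequality in Eq. 14.

## 9. APPENDIX 2 : SAMPLING FORMULA FOR THE GAUSSIAN

We prove Eq. 16. Put $u=\omega/\Delta$, $u_k=k-\frac12$ and $\alpha=t\Delta^2\in[\ell/M^2,1/\ell]$. Then

$$e^{-\alpha u^2}=\int\phi(y)e^{2\pi iuy}dy,\qquad\phi(y)=\sqrt{\pi/\alpha}\;e^{-\pi^2y^2/\alpha}.$$

Poisson summation gives $\sum_{k\in\mathbf Z}e^{-\alpha u_k^2}e^{-2\pi iu_ky}=\sum_{j\in\mathbf Z}(-1)^j\phi(y+j)$. Therefore

$$e^{-\alpha u^2}-\sum_{k\in\mathbf Z}e^{-\alpha u_k^2}\psi(u-u_k)=\int\Big[(1-\chi(y))\phi(y)-\chi(y)\sum_{j\ne0}(-1)^j\phi(y+j)\Big]e^{2\pi iuy}dy .$$

The bracket involves $\phi$ only at arguments of absolute value at least $1/4$. So the bracket and its eighth derivative have $L^1$ norms at most $C\alpha^{-C}e^{-c/\alpha}\le N^Ce^{-c\ell}$. Hence the left side is at most $N^Ce^{-c\ell}(1+|u|)^{-8}$ in absolute value.

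The terms omitted in Eq. 16 have $|u_k|>M$. Their total is at most

$$C(1+|u|)^{-8}\sum_{|u_k|>M}(1+|u_k|)^8e^{-\alpha u_k^2}\le N^Ce^{-\alpha M^2/2}(1+|u|)^{-8},$$

and $\alpha M^2\ge\ell$. Finally $(1+|u|)^{-8}\le\Delta^8(1+|\omega|)^{-8}$, which gives Eq. 16.

## REFERENCES

Borwein, P., Erdélyi, T., and Kós, G. 1999. Littlewood-type problems on [0,1]. *Proc. London Math. Soc. 79*, 22–46.

Geshkovski, B., Rigollet, P., and Sun, Y. 2024. On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080.

Hall, P. and Marron, J. S. 1991. Local minima in cross-validation functions. *J. Royal Statist. Soc. B 53*, 245–252.

Jones, M. C., Marron, J. S., and Sheather, S. J. 1996. A brief survey of bandwidth selection for density estimation. *J. Amer. Stat. Assoc. 91*, 401–407.

Loader, C. R. 1999. Bandwidth selection: classical or plug-in? *Ann. Statist. 27*, 415–438.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab. 18*, 1269–1283.

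Meka, R., Nguyen, O., and Vu, V. 2016. Anti-concentration for polynomials of independent random variables. *Theory of Computing 12*. arXiv:1507.00829.

Montgomery, H. L. 1994. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* Amer. Math. Soc.

Park, B. U. and Marron, J. S. 1990. Comparison of data-driven bandwidth selectors. *J. Amer. Stat. Assoc. 85*, 66–72.

Pólya, G. and Szegő, G. 1976. *Problems and Theorems in Analysis II*, Part V. Springer-Verlag.

Polyanskiy, Y. and Wu, Y. 2020. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Raykar, V. C. and Duraiswami, R. 2005. Very fast optimal bandwidth selection for univariate kernel density estimation. Tech. Rep. CS-TR-4774, University of Maryland, College Park.

Rudin, W. 1959. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc. 10*, 855–859.

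SAS. *SAS/STAT User's Guide*, The KDE Procedure: Bandwidth Selection. SAS Institute.

Sheather, S. J. and Jones, M. C. 1991. A reliable data-based bandwidth selection method for kernel density estimation. *J. Royal Statist. Soc. B 53*, 683–690.

Torquato, S. and Stillinger, F. H. 2003. Local density fluctuations, hyperuniformity, and order metrics. *Phys. Rev. E 68*, 041113.
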